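# Two Sharp Frontiers for Certifying Many Statements under Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

A private report should rarely emit an unsupported statement and should reliably emit a well-supported one. Takahashi and Hiraoka determined this trade-off exactly for one statement. For $m$ overlapping statements under $\varepsilon$-differential privacy, they showed that the required support margin has order $m/\varepsilon$ records. We determine the asymptotic multi-statement frontier in two regimes of the dataset size $n$, and find that the answers differ. At error level $\beta$, the optimal margin is $(1+o(1))(\log 2-H(\beta))\,m/\varepsilon$ when $n$ is subexponential in $m$, where $H$ is binary entropy. It is $(1+o(1))\,2(1-2\beta)\,m/\varepsilon$ when $n$ exceeds $2^m$ by a polynomial factor. The second formula also holds without that size condition for certifiers that use only support counts. For fixed $\varepsilon$, it is exact to within $O(\log^2 m)$ records. Count-based certification, which is optimal for one statement, therefore loses an asymptotic factor above $2.88$ on subexponential datasets.

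## 1 Introduction

Reports derived from sensitive data usually make many claims, and one record may support several of them. Differential privacy (DP) requires these claims to share a privacy budget. A reader also needs assurance that each released claim has enough support in the data.

The PrivCert framework of Takahashi and Hiraoka [1] expresses this assurance as an honesty condition: a statement with support below a threshold $\theta$ is emitted with probability at most $\beta$. Their Theorem 2 gives the largest possible emission probability for one statement at every support level. Their Theorem 5 concerns $m$ statements, each of which must be emitted with probability at least $1-\beta$ once its support reaches $\theta+w$. For $\beta<1/8$, its proof and their Laplace mechanism place the optimal width $w^\star$ asymptotically in the range

$$0.13\,\frac m\varepsilon\;\le\;nw^\star\;\le\;2\log\frac1{2\beta}\cdot\frac m\varepsilon .$$

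The endpoints differ by a factor of about $35$ at $\beta=0.05$, and their ratio is unbounded as $\beta\to0$.

Known techniques narrow this range. A mutual-information argument raises the lower constant to $\log2-H(\beta)$. The correlated noise of Steinke and Ullman [2] lowers the upper constant to $2(1-2\beta)$. We show that both constants are optimal, in different regimes.

**Contributions.**

1. We prove that the guaranteed emission probability of a count-based certifier grows at most linearly in the margin, with slope $\varepsilon/(2m)$ and an explicit remainder. On exponentially large datasets, the bound holds for all certifiers (Section 4.2).
2. We construct a certifier that attains the mutual-information limit at all margins simultaneously whenever $\log n=o(m)$ (Section 5.2).
3. We deduce the optimal constant for fine-grained certification in both regimes and for every $\beta<1/2$. In the count-based and large-dataset cases with fixed $\varepsilon$, we locate the optimum within $O(\log^2m)$ records (Section 5.3).

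## 2 Related Work

**Optimal private release decisions.** Exact release probabilities are known for one statement [1], and for partition selection when each user contributes to one partition [3, 4]. Harrison and Manurangsi [4] show that, with several contributions per user, there need not be a mechanism that is best on every dataset. We therefore optimize the guarantee that holds for all statements and datasets.

**Many counting queries.** Hardt and Talwar [5] developed packing lower bounds and $K$-norm mechanisms. Steinke and Ullman [2] analyzed the $\ell_\infty$ case, which we use unchanged in Theorem 3. Bounds on mutual information under DP appear in [6], and Theorem 1 is a routine application of that method. Our new results are the matching statements, Theorems 2 and 4.

**Geometric and correlation arguments.** Vander Woude et al. [7] bound the number of colors meeting an $\ell_\infty$ ball when a coloring separates opposite faces of a cube. This is a deterministic relative of our count-based problem. Our proof instead correlates the output with the score of a prior, an idea from fingerprinting and score attacks [8, 9]. Averaging over datasets with equal counts is also a known device [10].

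**Extensions and envelopes.** Borgs et al. [11] extend a private mechanism by extending its densities and normalizing, at a factor two in $\varepsilon$. Fitzsimons [12] uses an envelope construction for pure-DP query release. Our construction belongs to this family, but must keep the normalization cost negligible and preserve every individual emission probability. Its covering step is Maurey's sampling argument [13], familiar in privacy from the small databases of [14].

## 3 Multi-Statement Certification: Model and Notation

Fix $m$ statements and $\theta\in(0,1)$. A dataset $R$ is a multiset of $n$ records, and adjacent datasets differ by one replacement. As in [1, Theorem 5], we assume that every support pattern is realized by some record. We identify a record with its pattern $r\in\{0,1\}^m$. Logarithms are natural, and $\varepsilon>0$ is the total pure-DP budget.

**Margins.** For any multiset $S$ of records, put

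$$t:=\lceil n\theta\rceil-1,\qquad x_j(S):=\sum_{r\in S}r_j-t,\qquad \ell:=\frac{2m}{\varepsilon}.$$

Statement $j$ is unsupported in $R$ exactly when $x_j(R)\le0$.

**Honesty and power.** A certifier outputs $Y\in\{0,1\}^m$, where $Y_j=1$ means that statement $j$ is emitted. For $0<\beta<1/2$, it is *$\beta$-honest* if $\Pr[Y_j=1\mid R]\le\beta$ whenever $x_j(R)\le0$. Its *power* at an integer margin $1\le d\le n-t$ is

$$\gamma(d):=\min\{\Pr[Y_j=1\mid R]\;:\;j\le m,\ x_j(R)\ge d\}.$$

Following [1], it is *$(w,\beta)$-fine-grained* if it is $\beta$-honest and emits each statement supported by at least $n(\theta+w)$ records with probability at least $1-\beta$.

A certifier is *count-based* if its output law depends on $R$ only through $x(R)$. For a fixed candidate list, this includes PrivCert-PF and the optimal single-statement mechanism of [1].

**Binary capacity.** Let $C(p,q)$ be the capacity of the channel whose two inputs produce $\mathrm{Ber}(p)$ and $\mathrm{Ber}(q)$. We use the following standard facts [15]. The function $C$ is continuous, jointly convex, and zero exactly when $p=q$. With $\mathrm{kl}$ denoting binary relative entropy,

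$$C(p,q)=\min_c\max\{\mathrm{kl}(p,c),\mathrm{kl}(q,c)\},\qquad C(\beta,1-\beta)=\log2-H(\beta).$$

If $p=(1-\lambda)a+\lambda q$ with $0\le\lambda\le1$, convexity gives $C(a,p)\le\lambda C(a,q)$ and $C(p,q)\le(1-\lambda)C(a,q)$. Hence

$$C(a,p)+C(p,q)\le C(a,q)\qquad(a\le p\le q).\tag{1}$$

In particular, $C(\beta,\cdot)$ is strictly increasing on $[\beta,1]$. Its inverse, capped at one, is

$$\Phi_\beta(u):=\max\{p\in[\beta,1]:C(\beta,p)\le u\}.$$

## 4 Privacy Limits for Many Statements

We give two upper bounds on power. The first applies to every certifier. The second applies when the certifier sees only counts, or when the dataset has room for all support patterns. Appendix A contains the proofs.

### 4.1 The Capacity Limit

**Theorem 1 (Capacity limit).** *Every $\varepsilon$-DP, $\beta$-honest certifier satisfies*

$$\gamma(d)\le\Phi_\beta(\varepsilon d/m).$$

A group of $d$ records can convey at most $\varepsilon d$ nats through a private output. Resolving $m$ statements at margin $d$ allows that group to convey $mC(\beta,\gamma(d))$ nats.

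### 4.2 The Linear Limit

Define

$$\xi:=\min\left\{2\sqrt\ell,\ \ 320\left\lceil\frac md\right\rceil\big\lceil\log(m+\ell+2)\big\rceil^2+4\right\}.$$

**Theorem 2 (Linear limit).** *Consider an $\varepsilon$-DP, $\beta$-honest certifier. Suppose that it is count-based, or that*

$$\min\{t,n-t\}\ge7m2^m\ell^3.\tag{2}$$

*Then*

$$\gamma(d)\le\beta+\frac{d+\xi+2}{\ell}.$$

The proof moves every count one step against the released decision. Privacy limits how much this move can lower the probability of the output, while accuracy forces a decrease on average. Jensen's inequality gives the remainder $2\sqrt\ell$. The polylogarithmic remainder comes from summing along entire lattice lines, on which the discretization errors almost cancel.

## 5 Certifiers That Attain the Limits

We now match each limit by a mechanism. Appendix B contains the proofs and the full envelope construction.

### 5.1 Filtering with Correlated Noise

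Draw $Z\in\mathbb R^m$ with density proportional to $e^{-\varepsilon\|z\|_\infty}$, as in [2]. Choose $\tau$ with $\Pr[Z_1\ge\tau]=\beta$, and emit statement $j$ if $x_j(R)+Z_j\ge\tau$.

**Theorem 3 (Attaining the linear limit).** *This certifier is count-based, $\varepsilon$-DP and $\beta$-honest. If $e^{-m\alpha^2/2}\le\alpha\le\beta$, then for every $d$,*

$$\gamma(d)\ge\min\{\beta+d/\ell,\ 1-\alpha\}-e^{-m\alpha^2/2}.$$

For fixed $\beta$, $m\to\infty$ and $\varepsilon=o(m)$, the count-based frontier is therefore $\min\{1,\beta+d/\ell\}+o(1)$, uniformly in $d$.

### 5.2 Typical Outputs and Their Envelope

By Theorem 2, a substantially better certifier must use more than the counts. We begin with independent emissions whose probabilities approximate $\Phi_\beta$. We retain outputs that are typical relative to every large sub-dataset. Each output then receives its largest likelihood over all datasets, with penalties for distance and atypicality. Finally, we normalize.

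**Theorem 4 (Attaining the capacity limit).** *Fix $0<\beta<1/2$. Let $m\to\infty$ with $\log n=o(m)$, and let $\varepsilon$ and $\theta$ vary arbitrarily. There are $\varepsilon$-DP, $\beta$-honest certifiers with*

$$\gamma(d)\ge\Phi_\beta(\varepsilon d/m)-o(1)$$

*uniformly over $1\le d\le n-t$.*

Privacy and honesty hold exactly, for every statement and dataset. The size assumption ensures that a dataset has only $e^{o(m)}$ substantially different large sub-datasets. The leading privacy cost then comes only from inserted records, and channel capacity controls that cost.

### 5.3 The Sharp Cost of Fine-Grained Certification

Let $w^\star$ be the infimum of the widths $w>0$ for which an $\varepsilon$-DP, $(w,\beta)$-fine-grained certifier exists. Define $w^\star_{\rm count}$ in the same way for count-based certifiers.

**Corollary 1 (Optimal widths).** *Fix $0<\beta<1/2$. Let $m\to\infty$ with $\varepsilon=o(m)$ and $n(1-\theta)\ge\ell$.*

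*(i) We always have $nw^\star\ge(\log2-H(\beta))m/\varepsilon-2$. If $\log n=o(m)$, then*

$$nw^\star=(1+o(1))\,\big(\log2-H(\beta)\big)\frac m\varepsilon.$$

*(ii) We have $nw^\star_{\rm count}=(1+o(1))\,2(1-2\beta)m/\varepsilon$. If $\varepsilon$ is fixed, then*

$$nw^\star_{\rm count}=2(1-2\beta)\frac m\varepsilon+O(\log^2m).$$

*(iii) Under (2), both conclusions of (ii) also hold for $w^\star$.*

The condition $n(1-\theta)\ge\ell$ ensures that the relevant margins fit in the dataset. Part (i) identifies the best constant for which [1, Theorem 5] holds uniformly in $n$. The table compares the coefficients of $m/\varepsilon$.

| $\beta$ | Lower bound in [1] | Optimum, $\log n=o(m)$ | Optimum, count-based or (2) | PrivCert-PF [1] |
|---|---|---|---|---|
| 0.10 | 0.131 | **0.368** | **1.60** | 3.219 |
| 0.05 | 0.131 | **0.495** | **1.80** | 4.605 |
| 0.01 | 0.131 | **0.637** | **1.96** | 7.824 |

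Convexity gives $\log2-H(\beta)\le(1-2\beta)\log2$. The two optimal constants thus differ by a factor of at least $2/\log2>2.88$ for every $\beta$.

## 6 Discussion and Limitations

**What the frontiers measure.** Power is a minimum over statements and datasets, so a certifier can exceed our bounds on a favored statement. The results concern pure DP and per-statement error. The lower bounds on width assume that all support patterns are possible.

**Finite sizes and computation.** The envelope certifier is not computationally efficient as described, and its power guarantee is asymptotic. The constant $320$ is not optimized. For moderate $m$, the remainder $2\sqrt\ell$ is the useful one.

**Intermediate dataset sizes.** For $n=e^{\lambda m}$ with $0<\lambda\le\log2$, our results place the optimal constant between the two values in Corollary 1. We do not determine it.

## 7 Conclusion

Multi-statement certification has a capacity frontier on subexponential datasets and a linear frontier on sufficiently large ones. Count-based certifiers follow the linear frontier in both cases. The optimal cost of a private report thus depends on the dataset size and on whether the certifier can inspect individual support patterns.

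## Appendix A. Proofs for Section 4

### A.1 Proof of Theorem 1

Assume $\gamma:=\gamma(d)>\beta$, since otherwise the claim is immediate. Let $V_1,\dots,V_m$ be independent, each with the input law attaining $C(\beta,\gamma)$. Run the certifier on $t$ copies of $\mathbf1$, $d$ copies of $V$, and $n-t-d$ copies of $\mathbf0$. Group privacy gives $\Pr[Y=y\mid V]\le e^{\varepsilon d}\Pr[Y=y]$. By independence of the $V_j$,

$$\varepsilon d\ge I(V;Y)\ge\sum_jI(V_j;Y_j).$$

The channel from $V_j$ to $Y_j$ has emission probabilities $p\le\beta$ and $q\ge\gamma$. The affine map sending $p$ to $\beta$ and $q$ to $\gamma$ has slope in $(0,1]$ and maps $[0,1]$ into itself. It therefore defines a post-processing that yields the channel $(\beta,\gamma)$. Data processing gives $I(V_j;Y_j)\ge C(\beta,\gamma)$. ∎

### A.2 A Lattice Inequality

**Lemma 1.** *Let $(p_x)_{x\in\{0,\dots,d\}^m}$ be distributions on $\{0,1\}^m$ with $p_x\le e^\varepsilon p_{x'}$ whenever $\|x-x'\|_\infty\le1$. Suppose that $p_x(Y_j=1)\le\beta$ when $x_j=0$, and $p_x(Y_j=1)\ge\gamma$ when $x_j=d$, where $0\le\beta\le\gamma\le1$. Then*

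$$\Delta:=\gamma-\beta\le(d+\xi)/\ell.$$

*Proof.* Extend $p_x$ to $\mathbb Z^m$ by clipping each coordinate to $[0,d]$, which preserves the privacy inequalities. In this proof, encode abstention as $-1$, so that $Y\in\{-1,1\}^m$.

**Square-root remainder.** For $\lambda>0$, let

$$\mu(z)=\frac{e^{-\lambda\,\mathrm{dist}(z,[0,d])}}{d+c}\quad(z\in\mathbb Z),\qquad c=\coth(\lambda/2)\ge\frac2\lambda.$$

This is a probability distribution, and we also write $\mu$ for its $m$-fold product. Draw $X\sim\mu$ and $Y\sim p_X$. Then

$$\mathbb E\,\frac{\mu(X-Y)}{\mu(X)}=\sum_{x,y}\mu(x-y)p_x(y)\le e^\varepsilon\sum_{x,y}\mu(x-y)p_{x-y}(y)=e^\varepsilon.$$

By Jensen's inequality, $\sum_j\mathbb E\log[\mu(X_j-Y_j)/\mu(X_j)]\le\varepsilon$. Conditional on $X_j$, the expected $j$th logarithm is at least

- $\lambda(2\gamma-1)$ if $X_j>d$, and $\lambda(1-2\beta)$ if $X_j<0$;
- $-\lambda(1-\gamma)$ if $X_j=d$, and $-\lambda\beta$ if $X_j=0$;
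- $0$ otherwise.

Each tail has unnormalized mass $(c-1)/2$. Adding the contributions gives $\lambda(c\Delta-1)/(d+c)\le2/\ell$, and hence

$$\Delta\le\frac\lambda2+\frac d\ell+\frac2{\lambda\ell}.$$

Taking $\lambda=2/\sqrt\ell$ yields $\Delta\le(d+2\sqrt\ell)/\ell$.

**An analytic prior.** For the other remainder, set

$$\rho=\lceil m/d\rceil,\quad s=\lceil\log(m+\ell+2)\rceil\ge2,\quad L=160\rho s,\quad b=Ls,\quad D=d+2b.$$

We must show $\Delta\le(D+4)/\ell$, so we may assume $D<\ell$. With $\sigma(a)=1/(1+e^{-a})$, define

$$\nu(z)=\sigma\!\left(\frac{z+b}L\right)-\sigma\!\left(\frac{z-d-b}L\right)=(1-e^{-D/L})\,\sigma\!\left(\frac{z+b}L\right)\sigma\!\left(\frac{d+b-z}L\right).$$

The first expression telescopes to $\sum_{z\in\mathbb Z}\nu(z)=D$. The second shows that $\nu$ is log-concave and symmetric about $d/2$, with $0<\nu<1$ and $|\nu'/\nu|\le1/L$.

Now draw the $X_j$ independently from $\nu/D$, draw $Y\sim p_X$, and put

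$$U(x,y)=-\sum_jy_j\frac{\nu'(x_j)}{\nu(x_j)}.$$

**Accuracy bounds the score from below.** Let $\varphi_j(z)=\Pr[Y_j=1\mid X_j=z]$. Pairing $z$ with $d-z$ gives

$$\mathbb EU=\frac2D\sum_j\sum_{z<d/2}\nu'(z)\big(\varphi_j(d-z)-\varphi_j(z)\big),$$

and $\nu'(z)\ge0$ throughout this sum.

Write $\nu'(z)=f(z+b)-f(z-d-b)$, where $f(z)=\sigma'(z/L)/L\le e^{-|z|/L}/L$ is a logistic density. Its characteristic function $\pi L\omega/\sinh(\pi L\omega)$ is positive, so Poisson summation gives $\sum_{z\in\mathbb Z}f(z)\ge1$. Also $\sum_{z>b}f(z)\le e^{-s}\le1/\ell$. Therefore

$$\sum_{z\le0}\nu'(z)\ge1-\frac2\ell,\qquad\sum_{0<z<d/2}\nu'(z)\le\frac1\ell.$$

The difference $\varphi_j(d-z)-\varphi_j(z)$ is at least $\Delta$ for $z\le0$, and is always at least $-1$. Thus

$$\mathbb EU\ge\frac{2m}D\left(\Delta-\frac3\ell\right).\tag{3}$$

**Privacy along a line.** For fixed $y$, the lines $\{x+ky:k\in\mathbb Z\}$ partition $\mathbb Z^m$. On one such line, define

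$$W(u)=e^{\varepsilon u}\prod_j\nu(x_j+uy_j),\qquad a_k=e^{-\varepsilon k}p_{x+ky}(y).$$

Since $L<\ell/2$, we have $m/L>\varepsilon$. Hence $W$ and $W'$ decay exponentially in both directions.

The probability of $(X,Y)=(x+ky,y)$ is $W(k)a_k/D^m$. Privacy makes $a_k$ nonincreasing in $k$. Log-concavity makes the bounded sequence

$$v_k:=U(x+ky,y)-\varepsilon=-W'(k)/W(k)$$

nondecreasing. Expanding the absolutely convergent sum

$$\sum_{k,k'}W(k)W(k')(a_k-a_{k'})(v_k-v_{k'})\le0$$

shows that, whenever the conditioning event has positive probability,

$$\mathbb E[U-\varepsilon\mid Y=y,\ X\text{ lies on the line}]\le-\frac{\sum_kW'(k)}{\sum_kW(k)}.\tag{4}$$

The right side no longer involves the mechanism.

**Most points are well spread.** Put $K=8\rho L$. Call $x$ *spread* if each block $[iL,(i+1)L)$, $i\in\mathbb Z$, contains at most $K$ of its coordinates. The expected number $\mu_i$ of coordinates of $X$ in block $i$ is at most $mL/D\le K/8$. The probability that this block contains at least $K$ coordinates is at most $(e\mu_i/K)^K\le\mu_i2^{-K}$. Summing over $i$,

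$$\Pr[X\text{ is not spread}]\le m2^{-K}.\tag{5}$$

For spread $x$ and any real $z$, summing over blocks gives

$$\sum_je^{-|x_j-z|/L}\le K\left(1+\frac2{1-e^{-1}}\right)\le5K.\tag{6}$$

**Cancellation on a line.** For real $a$ and $|\omega|\le1$,

$$|\sigma(a+i\omega)|=\sigma(a)\big(1-4\sigma'(a)\sin^2(\omega/2)\big)^{-1/2}\le\sigma(a)\exp\big(\omega^2e^{-|a|}\big).$$

Here we used $\sigma'(a)\le\min\{1/4,e^{-|a|}\}$ and $(1-v)^{-1/2}\le e^v$ for $0\le v\le1/4$.

Suppose $x$ is spread. Apply this estimate to the $2m$ logistic factors of $W$. Then use (6) four times, once for each logistic edge and each sign of $y_j$. For real $u$ and $|\omega|\le s$, we obtain

$$|W(u+i\omega)|\le W(u)\,e^{20Ks^2/L^2}=e^sW(u).$$

The function $W$ is analytic for $|\operatorname{Im}u|<\pi L$. Shifting the contour by $\pm is$ in $\widehat W(k)=\int W(u)e^{-2\pi iku}\,du$ gives

$$|\widehat W(k)|\le e^{s-2\pi|k|s}\,\widehat W(0)\le e^{-5|k|s}\,\widehat W(0)\qquad(k\in\mathbb Z\setminus\{0\}).$$

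Poisson summation now yields

$$\sum_kW(k)\ge\tfrac12\widehat W(0),\qquad\Big|\sum_kW'(k)\Big|\le4\pi\widehat W(0)\sum_{k\ge1}ke^{-5ks}\le13e^{-5s}\,\widehat W(0).$$

So (4) is at most $26e^{-5s}$ on every line containing a spread point.

**Combining the bounds.** On the remaining lines, use $U\le m$ and (5). Since $m\le e^s$, $s\ge2$ and $K\ge1280s$,

$$\mathbb EU\le\varepsilon+26e^{-5s}+m^22^{-K}\le\varepsilon+e^{-2s}\le\varepsilon(1+1/\ell).$$

The last step uses $e^{-s}\le1/\ell\le\varepsilon$. With (3) and $D<\ell$, this gives

$$\Delta\le\frac D\ell\left(1+\frac1\ell\right)+\frac3\ell\le\frac{D+4}\ell.\qquad∎$$

### A.3 Proof of Theorem 2

We may assume $\gamma(d)>\beta$ and $d+\xi\le\ell$. In particular, $\ell>1$.

**Count-based certifiers.** Let $p_x$ be the output law at margin vector $x\in\{0,\dots,d\}^m$. If $\|x-x'\|_\infty\le1$, choose $n-1$ records whose $j$th count is $\min\{t+x_j,t+x'_j,n-1\}$. Adding one suitable record gives margin vector $x$, and adding another instead gives $x'$. These datasets are adjacent, so Lemma 1 applies.

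**Averaging over large datasets.** Now assume (2). Put

$$a=\frac\varepsilon{2\ell}=\frac m{\ell^2},\qquad J=\lceil2\ell^3\rceil,\qquad G=2^{m+1}J\le6\cdot2^m\ell^3.$$

Let $\mathcal V$ be the set of patterns with at least two ones. Draw independent $M_v\in\{0,\dots,2J\}$ for $v\in\mathcal V$, with $\Pr[M_v=k]\propto e^{-a|k-J|}$. For $x\in\{0,\dots,d\}^m$, form $R(x,M)$ from

- $t-G$ copies of $\mathbf1$;
- a further $M_v$ copies of each $v\in\mathcal V$;
- $G+x_j-\sum_vM_vv_j$ copies of the $j$th unit vector, for each $j$;
- enough copies of $\mathbf0$ to reach size $n$.

This is possible because $\sum_vM_v\le G\le t$ and $t+m(G+d)\le n$. Its margin vector is $x$. Let $q_x$ be the certifier's output law on $R(x,M)$, averaged over $M$.

**Coupling neighboring counts.** Suppose $\|x-x'\|_\infty=1$. Write $x'-x=v-v'$ for patterns $v,v'$ with disjoint supports. Obtain $M'$ from $M$ by adding one to $M_v$ and subtracting one from $M_{v'}$, omitting an operation if its pattern is outside $\mathcal V$.

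The vector $M'$ leaves the allowed range with probability at most $2e^{-aJ}$. When it stays in range, the probability of $M$ is at most $e^{2a}$ times that of $M'$. In that case $R(x',M')$ is $R(x,M)$ with one $v'$ replaced by $v$, because the size, the counts and the multiplicities on $\mathcal V$ determine all other multiplicities. The map $M\mapsto M'$ is injective, so

$$q_x(y)\le e^{\varepsilon'}q_{x'}(y)+2e^{-aJ},\qquad\varepsilon':=\varepsilon+2a=\varepsilon(1+1/\ell).$$

**Removing the additive term.** Mix with the uniform distribution, setting $p_x(y)=(1-1/\ell)q_x(y)+2^{-m}/\ell$. Since $aJ\ge2m\ell\ge m\log2+2\log\ell$,

$$2e^{-aJ}\le\frac{2\cdot2^{-m}}{\ell^2}\le(e^{\varepsilon'}-1)\frac{2^{-m}}\ell.$$

Thus $p_x\le e^{\varepsilon'}p_{x'}$. The mixing reduces the gap $\gamma(d)-\beta$ by at most $1/\ell$, and replacing $\varepsilon$ by $\varepsilon'$ does not increase $\xi$. Lemma 1 gives

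$$\gamma(d)-\beta\le\frac{d+\xi}\ell\left(1+\frac1\ell\right)+\frac1\ell\le\frac{d+\xi+2}\ell.\qquad∎$$

## Appendix B. Construction and Proofs for Section 5

### B.1 Proof of Theorem 3

A replacement changes $x(R)$ by at most one in $\ell_\infty$ norm, so privacy follows from the triangle inequality. Let $F$ be the distribution function of $Z_1$. By symmetry, statement $j$ is emitted with probability $F(x_j-\tau)$, and $F(-\tau)=\beta$. This proves honesty.

Let $\Gamma_k$ be a gamma variable with shape $k$ and scale one. The vector $Z$ is uniform on a centered cube of random radius $\Gamma_{m+1}/\varepsilon$ [2, proof of Theorem 4.1]. Consequently,

$$F'(z)=\frac\varepsilon2\,\mathbb E\big[\Gamma_{m+1}^{-1}\mathbf1\{\Gamma_{m+1}>\varepsilon|z|\}\big]=\frac1\ell\Pr[\Gamma_m>\varepsilon|z|].$$

Put $\chi=e^{-m\alpha^2/2}$. The Chernoff bound $\Pr[\Gamma_m\le(1-\alpha)m]\le\chi$ implies

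$$\left|F(z)-\tfrac12-z/\ell\right|\le\chi/2\qquad\text{for }|z|\le(1-\alpha)\ell/2.$$

The point $z_0=\ell(\beta-\frac12-\frac\chi2)$ lies in this range. Hence $F(z_0)\le\beta$, so $-\tau\ge z_0$. For real $d\ge0$ with $\beta+d/\ell\le1-\alpha$, the point $z_0+d$ is also in the range, and

$$F(d-\tau)\ge F(z_0+d)\ge\beta+d/\ell-\chi.$$

Monotonicity covers larger $d$. ∎

### B.2 Proof of Theorem 4

If $\varepsilon<1/n$, then $\varepsilon d/m\le1/m$, and it suffices to emit each statement with probability $\beta$ regardless of the data.

For the main construction, fix $0<\eta<\beta/2$ and assume $\varepsilon\ge1/(3n)$. We build a $(1+7\eta)\varepsilon$-DP certifier and rescale the budget at the end. Until then, all asymptotics are for fixed $\eta$ and are uniform over datasets and budgets. Set

$$B=\frac2{\eta^3},\qquad\kappa=\frac{\eta^2}{2B},\qquad g_0(h)=(h-2\kappa)_++\eta h,\qquad g(h)=g_0(h)+2\eta h.$$

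Considering $h\le\eta/B$ and $h\ge\eta/B$ separately shows that $\min\{h,Bh^2\}\le g_0(h)$ for $h\ge0$.

**Target probabilities.** Let $\beta_0=\beta-\eta$, and define

$$\Psi(p)=C(\beta_0,p)+\eta(p-\beta_0),\qquad p\in[\beta_0,1-\eta].$$

Let $\phi$ be the inverse of $\Psi$, extended to $\mathbb R$ by its endpoint values. It takes values in $[\eta,1-\eta]$, where $\operatorname{logit}p=\log\frac p{1-p}$ is $(2/\eta)$-Lipschitz.

By (1), $\Psi(q)-\Psi(p)\ge C(p,q)+\eta(q-p)$ for $p\le q$. Thus $\phi$ is $(1/\eta)$-Lipschitz, and $C(\phi(u),\phi(u+h))\le h$. Also $C(p,q)\le\mathrm{kl}(q,p)\le(q-p)^2/(p(1-p))$. Together these give

$$C(\phi(u),\phi(u+h))\le\min\{h,Bh^2\}\le g_0(h).\tag{7}$$

**Reference distributions.** For $0<p\le q<1$, define $c(p,q)\in[p,q]$ by

$$\operatorname{logit}c(p,q)=\int_0^1\operatorname{logit}\big(p+v(q-p)\big)\,dv.$$

Since $H'=-\operatorname{logit}$, this choice equalizes $\mathrm{kl}(p,c)$ and $\mathrm{kl}(q,c)$. On $[p,q]$ the first increases in $c$ and the second decreases, so their common value is $C(p,q)$. By convexity, $\mathrm{kl}(p',c)\le C(p,q)$ for all $p'\in[p,q]$.

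For a multiset $S$ of at most $n$ records, put $u_j(S)=\varepsilon x_j(S)/m$ and $h_S=\varepsilon(n-|S|)/m$. Define

$$P_R=\bigotimes_j\mathrm{Ber}\big(\phi(u_j(R))\big),\qquad Q_S=\bigotimes_j\mathrm{Ber}\Big(c\big(\phi(u_j(S)),\phi(u_j(S)+h_S)\big)\Big).$$

If $S\subseteq R$, then $u_j(R)\in[u_j(S),u_j(S)+h_S]$. Writing $|y-z|$ for Hamming distance, (7) and the Lipschitz bounds give

$$\mathrm{KL}(P_R\|Q_S)\le mg_0(h_S),\qquad\left|\log\frac{P_R(y)}{Q_S(y)}-\log\frac{P_R(z)}{Q_S(z)}\right|\le Bh_S|y-z|.\tag{8}$$

Both $\log c$ and $\log(1-c)$ are $1$-Lipschitz functions of $\operatorname{logit}c$. So, whenever $|S|=|S'|$,

$$|\log Q_S(y)-\log Q_{S'}(y)|\le B\|u(S)-u(S')\|_1.\tag{9}$$

**Covering the sub-datasets.** Let $\mathcal S(R)=\{S\subseteq R:h_S\le2\}$, and set

$$T=\left\lceil\sqrt{m/\log(n+1)}\right\rceil,\qquad\zeta=\max\left\{\frac{(T+1)\log(n+1)}m,\ \frac{2B}{\sqrt T}\right\}=o(1).$$

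For $S\ne R$, sample $T$ records uniformly with replacement from $R\setminus S$. The expected $\ell_1$ distance between their mean and the mean of $R\setminus S$ is at most $m/(2\sqrt T)$. Fix a sample attaining this bound. Classify $S$ by its size and this sample, with $R$ in a class of its own.

There are at most $(n+1)^{T+1}\le e^{\zeta m}$ classes. Within one class, $\|u(S)-u(S')\|_1\le h_Sm/\sqrt T$, so (9) gives $Q_S\le e^{\zeta m}Q_{S'}$. Choosing one representative per class, we get

$$\sum_y\max_{S\in\mathcal S(R)}Q_S(y)\le e^{2\zeta m}.\tag{10}$$

**Typical outputs.** Put $\zeta'=\zeta+2B\sqrt\zeta$, and define

$$\mathcal T(R)=\big\{z:\ P_R(z)\le Q_S(z)\,e^{m(g_0(h_S)+\zeta')}\text{ for all }S\in\mathcal S(R)\big\}.$$

By (8), under $P_R$ the variable $\log(P_R/Q_S)$ is a sum of $m$ independent terms, each with range of length at most $2B$. Hoeffding's inequality shows that it exceeds $m(g_0(h_S)+2B\sqrt\zeta)$ with probability at most $e^{-2\zeta m}$. Take a union bound over representatives and then compare within each class. This gives

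$$P_R(\mathcal T(R))\ge1-e^{-\zeta m}\ge\tfrac12.\tag{11}$$

**The certifier.** A *witness* for $y$ is a pair $(R',z)$ in which $R'$ is a dataset, $z\in\mathcal T(R')$ and $|y-z|\le2\kappa m$. The set of witnesses does not depend on the input $R$. The *value* of a witness at $R$ is

$$P_{R'}(y)\exp\big(-mg(h)-\eta|y-z|\big),\qquad h:=h_{R\cap R'}.$$

Here $h$ is $\varepsilon/m$ times the replacement distance from $R$ to $R'$. Let $F_R(y)$ be the largest value of a witness for $y$, or zero if there is none. The certifier outputs $y$ with probability $F_R(y)/N_R$, where $N_R=\sum_yF_R(y)$. The witnesses $(R,y)$ and (11) show that $N_R\ge1/2$.

**Distant witnesses have negligible mass.** Let $A_R(y)=2^{-m}+\max_{S\in\mathcal S(R)}Q_S(y)$. We claim that every witness has value at most

$$A_R(y)\exp\big(\zeta'm-\eta hm-\eta|y-z|\big).\tag{12}$$

If $h\le2$, then $S=R\cap R'$ lies in both $\mathcal S(R)$ and $\mathcal S(R')$. Typicality of $z$ and (8) give

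$$P_{R'}(y)\le Q_S(y)\exp\big(m[g_0(h)+\zeta'+2\kappa Bh]\big),$$

and (12) follows from $2\kappa B\le\eta$. If $h>2$, then $g(h)\ge1+\eta h$, and (12) follows from $P_{R'}(y)e^{-m}\le2^{-m}$.

By (10) and (12),

$$\tfrac12\le N_R\le e^{o(m)}.\tag{13}$$

Call $y$ *near* if it has a maximizing witness with $h\le\kappa$ and $|y-z|\le\kappa m$. The same bounds show that the output fails to be near with probability at most $\chi:=e^{-\eta\kappa m+o(m)}$.

**Privacy.** Let $R$ and $\widetilde R$ be adjacent. Passing from one to the other changes $h$ by at most $\varepsilon/m$ for each witness. Since $g$ is $(1+3\eta)$-Lipschitz, $F_R\le e^{(1+3\eta)\varepsilon}F_{\widetilde R}$.

To compare normalizers, first suppose $\varepsilon\le\kappa m$. For near $y$, the witness above still has $h\le2\kappa$ at $\widetilde R$. On $[0,2\kappa]$, the slope of $g$ is $3\eta$. Summing over near outputs gives

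$$N_{\widetilde R}\ge(1-\chi)e^{-3\eta\varepsilon}N_R\ge e^{-4\eta\varepsilon}N_R$$

for large $m$, because $\varepsilon\ge1/(3n)=e^{-o(m)}$. If instead $\varepsilon>\kappa m$, the bound $N_{\widetilde R}\ge e^{-4\eta\varepsilon}N_R$ follows directly from (13). Exchanging $R$ and $\widetilde R$ gives the reverse comparison. The certifier is therefore $(1+7\eta)\varepsilon$-DP.

**Individual emission probabilities.** Fix $R$ and $j$. Put $p=\phi(u_j(R))$ and $q=\Pr[Y_j=1\mid R]$. Let $y$ be near with $y_j=1$, let $(R',z)$ be a maximizing witness showing this, and let $y'$ be $y$ with coordinate $j$ flipped.

Once $\kappa m\ge1$, the pair $(R',z)$ is also a witness for $y'$. Moreover, $|\operatorname{logit}\phi(u_j(R'))-\operatorname{logit}p|\le B\kappa\le\eta$. Therefore

$$F_R(y')\ge e^{-2\eta}\,\frac{1-p}p\,F_R(y).$$

Summing over these $y$ gives $1-q\ge e^{-2\eta}\frac{1-p}p(q-\chi)$. The logistic function $\sigma$ is $\frac14$-Lipschitz, so

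$$q-\chi\le\sigma(\operatorname{logit}p+2\eta)\le p+\eta/2.$$

The same argument with $0$ and $1$ exchanged gives the lower bound. For large $m$,

$$\big|\Pr[Y_j=1\mid R]-\phi(u_j(R))\big|\le\eta\qquad\text{for all }R,j.$$

Since $\phi(u)=\beta-\eta$ for $u\le0$, the certifier is $\beta$-honest.

**Rescaling.** Given a target budget $\varepsilon\ge1/n$, run the construction with $\varepsilon/(1+7\eta)\ge1/(3n)$. For large $m$, it is $\varepsilon$-DP and $\beta$-honest, with

$$\gamma(d)\ge\phi\!\left(\frac{\varepsilon d}{(1+7\eta)m}\right)-\eta.$$

As $\eta\to0$, continuity of $C$ and strict monotonicity of $C(\beta,\cdot)$ give $\phi(u/(1+7\eta))\to\Phi_\beta(u)$ for each $u\ge0$. The convergence is uniform: the functions are nondecreasing and at most one, and their limit is continuous and eventually equal to one. Letting $\eta$ decrease sufficiently slowly with $m$ proves the theorem. ∎

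### B.3 Proof of Corollary 1

**Lower bounds.** A width $w>1-\theta$ has $nw>\ell$ and satisfies all the claimed lower bounds. For $w\le1-\theta$, put $d=\lceil n(\theta+w)\rceil-t$. Then $1\le d\le n-t$ and $d\le nw+2$. A $(w,\beta)$-fine-grained certifier has $\gamma(d)\ge1-\beta$.

Theorem 1 gives $d\ge(\log2-H(\beta))m/\varepsilon$. Under either hypothesis of Theorem 2,

$$d\ge(1-2\beta)\ell-\xi-2.$$

Since $\xi\le2\sqrt\ell$ and $\ell\to\infty$, we have $d\ge(1-o(1))(1-2\beta)\ell$. For fixed $\varepsilon$, this implies $m/d=O(1)$. The second term in the definition of $\xi$ then gives $\xi=O(\log^2m)$.

**Upper bounds.** Since $t<n\theta$, an honest certifier with $\gamma(d)\ge1-\beta$ is $(d/n,\beta)$-fine-grained.

For (i), fix $0<\alpha<1$ and take $d=\lceil(1+\alpha)(\log2-H(\beta))m/\varepsilon\rceil$. Then $\Phi_\beta(\varepsilon d/m)$ exceeds $1-\beta$ by at least a fixed positive amount. Theorem 4 gives $\gamma(d)\ge1-\beta$ for large $m$, and $\alpha$ is arbitrary.

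For (ii) and (iii), apply Theorem 3 with $\alpha=\beta/2$ and

$$d=\left\lceil\ell\big(1-2\beta+e^{-m\beta^2/8}\big)\right\rceil.$$

Again $\gamma(d)\ge1-\beta$ for large $m$. This margin is $(1+o(1))(1-2\beta)\ell$, and it is $(1-2\beta)\ell+O(1)$ for fixed $\varepsilon$. In both constructions, $d\le\ell\le n-t$ for large $m$, so the margins are admissible. ∎
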